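# The Cost of a Join Followed by an Aggregation: Tight Bounds for Smooth Map-Reduce with Hypertranscendental Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Afrati, Das Sarma, Salihoglu and Ullman bounded the communication of one round of map-reduce in terms of the reducer size $q$. They asked for a similar analysis of algorithms with several rounds, starting with joins followed by aggregations. We give one for exact computation over the reals. The aggregate is the sum, over all join results, of an analytic score function $\varphi$ that satisfies no algebraic differential equation. An algorithm may use any number of rounds, and its reducers may compute arbitrary $C^\infty$ functions chosen with full knowledge of $\varphi$. Coding and cancellation are allowed.

In this setting, the least communication needed to compute the single sum is within a factor $1+4/q$ of that needed to list the whole join in one round. With grouping, we determine the cost, including the results written, to within a constant factor for every multiway join of distinct relations in which all tuples over a finite domain are present. For the join underlying matrix multiplication the lower bound is $4n^3/\sqrt q-n^2$, which matches the known two-phase algorithm, including its leading constant.

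The ordinary product is not such a score, and we show that for it the two-phase algorithm is not optimal even among two-round algorithms. For a tiny absolute constant $\varepsilon>0$ and $n^{2-\varepsilon}\le q\le n^2$, two rounds can multiply $n\times n$ matrices over any commutative ring with replication rate $O((n/\sqrt q)^{1-\varepsilon})$.

## 1 Introduction

Afrati, Das Sarma, Salihoglu and Ullman [2] measure a map-reduce algorithm by two numbers. The *reducer size* $q$ bounds the number of values that one reducer receives. The *replication rate* $r$ is the total communication divided by the number of inputs. They found the tradeoff between the two for Hamming distance 1, triangles and other sample graphs, and matrix multiplication, in each case for a single round. They also multiplied matrices in two rounds with communication $4n^3/\sqrt q$. Their paper closes by asking for an analysis of two or more rounds, and proposes joins followed by aggregations as the place to begin.

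### 1.1 Listing and Aggregating

The lower bounds of [2] rest on the requirement that the inputs of each output meet at some reducer. Once the join results are only to be summed, and several rounds are available, that requirement is no longer part of the problem. A reducer can send functions of its inputs, and later reducers can combine them so that unwanted terms cancel. Fast matrix multiplication counts triangles in this way without ever examining them individually.

Known multi-round lower bounds for such problems therefore restrict the algorithm, usually to forwarding tuples or to semiring operations. We require only that the algorithm be smooth, and put a condition on the function being summed. We then *prove* that the inputs of every join result must meet, in a sense strong enough to recover a one-round algorithm of no greater cost.

### 1.2 How the Bounds Can Be Used

**Example 1.1.** Give each edge of the complete graph on $n$ nodes a positive weight, and consider
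$$\sum_{u<v<w}\Gamma(x_{uv}+x_{vw}+x_{uw}),$$
where $\Gamma$ is the gamma function. We can list the triangles with replication rate $O(n/\sqrt q)$ and add up their scores. Theorem 4.1 says that every smooth algorithm needs replication rate $\Omega(n/\sqrt q)$, however many rounds it takes, although the answer is a single number.

Any lower bound obtained by the method of [2] for listing join results transfers in the same way. Three limits should be kept in mind.

- The lower bounds concern exact computation, with one unit of communication per real number. They do not apply to approximation or to communication measured in bits.
- They do not cover elementary scores such as products or exponentials. For products they are false.
- Some regularity of the reducers is needed, since a reducer allowed to interleave digits could pack all its values into one.

### 1.3 Outline of the Paper

- We define the model and a recipe for multi-round lower bounds (Section 2).
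- We prove the theorem behind the recipe, which extracts a one-round assignment of inputs from any smooth algorithm (Section 3).
- We derive matching bounds for sums without grouping (Section 4) and with grouping (Section 5).
- We give a two-round algorithm for ordinary matrix multiplication that beats the two-phase algorithm polynomially when $q$ is large (Section 6). This result does not involve real arithmetic.

### 1.4 Related Work

Multi-round lower bounds are known for tuple-based algorithms [7], and for queries whose large output must be listed [20]. For aggregates they are known in the semiring model [17, 18, 19, 23]. Outside that model, fast matrix multiplication reduces communication when more than two rounds are available [10, 15].

Unrestricted lower bounds for Boolean problems run into circuit complexity [25]. Indeed, a circuit can be evaluated with one small reducer per gate. Our bounds avoid this obstacle because our scores are not computed by small arithmetic circuits.

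Communication by smooth real-valued messages was introduced by Abelson [1]; see [8, 14] for algebraic versions. That work treats two parties, for whom the cost never exceeds the number of inputs. Mount and Reiter [21] study networks of smooth modules of bounded fan-in, chiefly their delay. We know of no earlier tight tradeoff between fan-in and total communication for such networks.

Our proof borrows from the study of Hilbert's thirteenth problem. Ostrowski [22] used the absence of algebraic differential equations to rule out certain superpositions. Varying a superposition to obtain a linear one is a method of Vitushkin and Henkin [27]. We perform the variation with Kähler differentials, in the manner of Ax [6].

Section 6 uses an identity of Schönhage [26] and its powers, as in Coppersmith's algorithm [11]. We follow Alman and Vassilevska Williams [4] in removing its error terms by counting, and in exploiting the sparsity of most of its products. Splitting a Kronecker power into sparse and low-rank parts is familiar from matrix rigidity [5], and our use of several factors was suggested by [24].

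## 2 The Model

An *aggregation problem* consists of:

1. Real inputs $x_1,\dots,x_N$.
2. A nonempty family $E$ of distinct $d$-element sets of inputs, each listed in some order. We call them *matches*; they are the results of the join.
3. A partition of $E$ into groups, indexed by a set $O$. We write $o(e)$ for the group of $e$.
4. A *score* $\varphi$, which is a function of $d$ real variables.

Write $\varphi_e$ for $\varphi$ applied to the inputs in $e$. The *results* to be computed are
$$f_o=\sum_{e:\,o(e)=o}\varphi_e\qquad(o\in O).$$
The problem is *ungrouped* if $|O|=1$. As in the lower bounds of [2], all possible inputs are present.

### 2.1 Examples of Problems

**Example 2.1.** *Similarity joins and sample graphs.* For Hamming distance 1, there is an input for each $b$-bit string, and the matches are the pairs of strings differing in one bit. For a sample graph, there is an input for each pair of nodes, and the matches are the edge sets of the copies of that graph.

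**Example 2.2.** *Multiway join with grouping.* Let $R_1,\dots,R_d$ be distinct relations with attribute sets $V_1,\dots,V_d$, whose union is $V$. Every attribute has domain $[n]$, and every possible tuple of every relation carries one input. Each assignment in $[n]^V$ gives a match. Matches are grouped by their values on a set $V_0\subseteq V$.

**Example 2.3.** *Generalized matrix product.* For $n\times n$ matrices $A$ and $B$, the results are $f_{hk}=\sum_j\varphi(a_{hj},b_{jk})$. This is a case of Example 2.2.

### 2.2 Mapping Schemas and Smooth Algorithms

A *mapping schema* [2] with reducer size $q$ is a list of sets $S_i$ of at most $q$ inputs each, such that every match lies in some $S_i$. Let $M(q)$ be the least value of $\sum_i|S_i|$. It is the cost of listing the matches in one round.

A *smooth algorithm* with reducer size $q$ is a finite sequence of reducers with the following properties.

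1. Reducer $i$ receives $q_i\le q$ real numbers. Each is an input or a value emitted by an earlier reducer.
2. It emits finitely many values, each a $C^\infty$ function of the numbers it receives.
3. On some nonempty open set of input vectors, each result $f_o$ equals a designated emitted value.

The *communication* is $C=\sum_iq_i$, and the replication rate is $C/N$. The number of rounds is unlimited. We need not mention mappers, since a mapper's work on one record can be done by the reducer that emits or receives that record.

The lower bounds also apply to the worst-case cost of algorithms that choose keys or branch according to the signs of boundedly many smoothly computed values. At each test, either the tested function vanishes on the current open set, or it has a fixed nonzero sign on a smaller open set. On some open set the algorithm therefore has the form above.

### 2.3 Score Functions

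A real analytic function on a connected open set is *hypertranscendental* if it and its partial derivatives of all orders are algebraically independent over $\mathbb Q$. We consider two kinds of scores.

- A *hypertranscendental score* is a hypertranscendental function of $d$ variables. The *arguments* of a match $e$ are then its $d$ inputs.
- A *ridge score* is $\psi(z_1+\dots+z_d)$, where $\psi$ is a hypertranscendental function of one variable. A match then has one *argument*, the sum of its inputs.

**Example 2.4.** By Hölder's theorem [16], $\Gamma$ is hypertranscendental on $(0,\infty)$, so Example 1.1 has a ridge score. For $d$ variables, assign distinct primes $p_\alpha$ to the multi-indices $\alpha\in\mathbb N^d$, and let
$$\varphi(z)=\sum_\alpha \exp(-\sqrt{p_\alpha})\,z^\alpha/\alpha!.$$
This function is entire. Its derivatives at $0$ are algebraically independent by the Lindemann–Weierstrass theorem, so it is hypertranscendental.

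### 2.4 The Recipe for Lower Bounds

All our lower bounds come from the following theorem.

**Theorem 2.5.** *Suppose a smooth algorithm with communication $C$ solves an aggregation problem with a hypertranscendental score. Then there are a field $K$ and, for each reducer $i$, a set $S_i$ of inputs and a subspace $Z_i\subseteq K^O$, such that:*

*(a) $|S_i|\le q_i$ for every $i$, and $\sum_i(|S_i|+\dim Z_i)\le C+|O|$.*

*(b) For every match $e$, the unit vector of the group $o(e)$ lies in $\sum_{i:\,e\subseteq S_i}Z_i$.*

*For a ridge score the same holds, with $|S_i|/d$ in place of $|S_i|$ in (a).*

One can think of $S_i$ as the inputs that reducer $i$ knows, and of $Z_i$ as the combinations of results to which it can contribute. Part (a) charges separately for the two. The recipe is then:

1. Use (b) to show that the reducers together account for all matches.
2. Bound the share of one reducer in terms of $|S_i|$ and $\dim Z_i$.
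3. Isolate a factor $|S_i|+\dim Z_i$, sum over the reducers, and apply (a).

### 2.5 Our Results

Table 1 collects the bounds. The ranges of $q$ are given in the sections cited.

| Problem | Lower bound | Upper bound | Section |
|---|---|---|---|
| Any ungrouped problem | $C\ge M(q)$ | $(1+4/q)M(q)$ | 4.1 |
| Generalized matrix product | $C\ge 4n^3/\sqrt q-n^2$ | $4n^3/\sqrt q$ [2] | 5.2 |
| Multiway join with grouping | $C+\lvert O\rvert=\Omega(qn^{\lvert V\rvert}/\mathrm{box}(q))$ | the same order | 5.3 |

*Table 1: Smooth algorithms, any number of rounds, hypertranscendental scores. The quantity $\mathrm{box}(q)$ is defined in Section 5.3.*

## 3 From Algorithms to Mapping Schemas

We now prove Theorem 2.5. The idea is to vary the computation to first order. What a reducer adds to the variation is constant in the directions that the reducer cannot see. If every reducer were blind to some direction that changes the arguments of a match, its score would satisfy a differential equation.

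### 3.1 Variations

Fix a point $x^0$ in the open set on which the algorithm is correct. Replace every value in the computation by its Taylor series at $x^0$. These series lie in the fraction field $K$ of $\mathbb R[[x-x^0]]$, which has commuting derivations $\partial_1,\dots,\partial_N$. Write $\nabla u=(\partial_1u,\dots,\partial_Nu)$. By the chain rule, the gradient of a value emitted by a reducer is a $K$-linear combination of the gradients of the values it receives.

Let $W$ be the $K$-vector space of Kähler differentials of $K$ over $\mathbb Q$. It is generated by symbols $\delta u$ for $u\in K$, subject to $\delta(u+v)=\delta u+\delta v$ and $\delta(uv)=u\,\delta v+v\,\delta u$. We use two standard facts.

- Elements of $K$ are algebraically independent over $\mathbb Q$ if and only if their images under $\delta$ are linearly independent over $K$ [13, Theorem 16.14].
- Each $\partial_a$ acts on $W$ by $\partial_a(u\,\delta v)=(\partial_au)\,\delta v+u\,\delta(\partial_av)$ [6].

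These actions commute, so $W$ is a module over the ring $\mathcal D$ of linear differential operators with coefficients in $K$. Let $\mathcal D_t$ denote the operators of order at most $t$.

A *vector field* is an operator $X=\sum_aX_a\partial_a$ with $X_a\in K$. It acts on $W$ by $Xw=\sum_aX_a(\partial_aw)$. Note that $X\delta u$ need not equal $\delta(Xu)$. We say that $X$ *kills* $w$ if $Xw=0$, and that $X$ *moves* a match $e$ if $X\ell\ne0$ for some argument $\ell$ of $e$.

### 3.2 The Contribution of One Reducer

**Lemma 3.1.** *Let $u_1,\dots,u_m\in K$ have linearly independent gradients, and suppose $\nabla v=\sum_jc_j\nabla u_j$ with $c_j\in K$. Then $\delta v-\sum_jc_j\,\delta u_j$ is killed by every vector field $X$ that satisfies $Xu_j=0$ for all $j$.*

*Proof.* Equality of the mixed partial derivatives of $v$ gives
$$\sum_j(\partial_bc_j)(\partial_au_j)=\sum_j(\partial_ac_j)(\partial_bu_j).$$
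Multiply by $X_b$ and sum over $b$. The right side vanishes, so $\sum_j(Xc_j)\nabla u_j=0$. Hence $Xc_j=0$ for all $j$. Therefore
$$X\delta v=\sum_aX_a\,\delta\Big(\sum_jc_j\partial_au_j\Big)=\sum_j(Xu_j)\,\delta c_j+\sum_jc_j\,X\delta u_j=X\Big(\sum_jc_j\,\delta u_j\Big).\qquad\square$$

### 3.3 Combining the Contributions

The vector fields that come from different reducers need not commute, so their product need not kill a sum of contributions. The next lemma deals with this. It is a case of the fact that the characteristic variety of a $\mathcal D$-module contains that of any submodule (see [12]). We include a proof.

**Lemma 3.2.** *Let $\theta_1,\dots,\theta_m\in W$, with $m\ge1$, be killed by vector fields $Y_1,\dots,Y_m$ respectively. If $\eta\in\sum_jK\theta_j$, then for some $s\ge1$,*
$$(Y_1\cdots Y_m)^s\eta\in\mathcal D_{ms-1}\,\eta .$$

*Proof.* Put $P=Y_1\cdots Y_m$ and $F_t=\sum_j\mathcal D_t\theta_j$, with $F_{-1}=0$. Differential operators commute up to terms of lower order. So for $D\in\mathcal D_t$ and any $j$, the operator $PD$ differs from an operator ending in $Y_j$ by a member of $\mathcal D_{t+m-1}$. It follows that $PF_t\subseteq F_{t+m-1}$. Since $\eta\in F_0$,
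$$P^s\eta\in F_{s(m-1)}\quad\text{for all }s.\tag{1}$$

The direct sum $\bigoplus_tF_t/F_{t-1}$ is a finitely generated graded module over the polynomial ring $K[\xi_1,\dots,\xi_N]$, where $\xi_a$ acts as $\partial_a$. Put $G_t=F_t\cap\mathcal D\eta$. Then $\bigoplus_tG_t/G_{t-1}$ is a graded submodule. By Hilbert's basis theorem it has finitely many homogeneous generators. Let $D_1\eta,\dots,D_k\eta$ represent them, and let $c\ge0$ bound the orders of the operators $D_h$.

Every element of $G_t$ is congruent modulo $G_{t-1}$ to an element of $\sum_h\mathcal D_tD_h\eta$. Induction on $t$ now gives $G_t\subseteq\mathcal D_{t+c}\,\eta$. With (1), this yields $P^s\eta\in\mathcal D_{ms-s+c}\,\eta$. Take $s=c+1$. $\square$

**Lemma 3.3.** *Let the score be hypertranscendental or ridge, and let $e$ be a match. Then $\delta\varphi_e$ is not a $K$-linear combination of elements each of which is killed by a vector field that moves $e$.*

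*Proof.* Write $\varphi_e=\Phi(\ell_1,\dots,\ell_k)$, where $\Phi$ is hypertranscendental and $\ell_1,\dots,\ell_k$ are the arguments of $e$. These are independent linear forms with coefficients 0 and 1.

The series $\Phi^{(\beta)}(\ell_1,\dots,\ell_k)$, for $\beta\in\mathbb N^k$, are algebraically independent over $\mathbb Q$. Indeed, by analyticity, a relation among them would hold for the derivatives of $\Phi$ on an open set, and hence on the whole domain. So their images $\eta_\beta$ under $\delta$ are linearly independent over $K$.

Identify the span of the $\eta_\beta$ with $K[z_1,\dots,z_k]$, by sending $\eta_\beta$ to $z^\beta$. Then $\delta\varphi_e$ corresponds to $1$. For a vector field $X$,
$$X\eta_\beta=\sum_h(X\ell_h)\,\eta_{\beta+1_h},$$
where $1_h$ is the $h$th unit vector. Thus $X$ multiplies a polynomial by the linear form $\sum_h(X\ell_h)z_h$ and adds the polynomial obtained by applying $X$ to its coefficients. It raises the degree of a nonzero polynomial by at most one, and by exactly one if $X$ moves $e$.

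Suppose $\delta\varphi_e\in\sum_{j=1}^mK\theta_j$, where $Y_j$ kills $\theta_j$ and moves $e$. We have $m\ge1$ because $\delta\varphi_e\ne0$. Then $(Y_1\cdots Y_m)^s\delta\varphi_e$ has degree exactly $ms$, while everything in $\mathcal D_{ms-1}\delta\varphi_e$ has smaller degree. This contradicts Lemma 3.2. $\square$

### 3.4 Proof of Theorem 2.5

**The sets $S_i$.** Let $U_i\subseteq K^N$ be the span of the gradients of the values that reducer $i$ receives. Say that $i$ *knows* a linear form $\ell$ if $\nabla\ell\in U_i$. Among the inputs and the arguments of matches that $i$ knows, choose a maximal linearly independent set, of size $a_i$. Let $S_i$ consist of the inputs that occur in the chosen forms.

Then $|S_i|=a_i$ for a hypertranscendental score, and $|S_i|\le da_i$ for a ridge score. If $i$ knows all arguments of $e$, they are combinations of the chosen forms, and so $e\subseteq S_i$.

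Extend the gradients of the chosen forms to a basis of $U_i$, using the gradients of $b_i$ received values. Call these values *essential* for $i$. We have $a_i+b_i\le q_i$. An input received by $i$ is known to $i$, so it is not essential. Thus every essential value was emitted by an earlier reducer.

**The spaces $Z_i$.** Let $\Theta_i$ be the $K$-span of the elements of $W$ that are killed by every vector field orthogonal to $U_i$. For a chosen form $\ell$, all the $\partial_a\ell$ are rational, so every vector field kills $\delta\ell$. Hence $\delta\ell\in\Theta_i$.

Apply Lemma 3.1 to the chosen forms and the essential values. For each value $v$ emitted by $i$, we get
$$\delta v=\theta_v+\sum_{u\text{ essential for }i}c_{vu}\,\delta u,\qquad\theta_v\in\Theta_i,\quad c_{vu}\in K.\tag{2}$$
Let $\mathcal V$ be the set of emitted values that are results or are essential for some reducer. Then $|\mathcal V|\le|O|+\sum_ib_i$. Substituting (2) into itself, from later reducers to earlier ones, gives coefficients $\lambda_{ov}\in K$ with
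$$\delta f_o=\sum_{v\in\mathcal V}\lambda_{ov}\theta_v\qquad(o\in O).\tag{3}$$
Let $Z_i$ be the span of the vectors $(\lambda_{ov})_{o\in O}$ for those $v\in\mathcal V$ that reducer $i$ emits. Then $\sum_i\dim Z_i\le|\mathcal V|$, and (a) follows.

**Covering.** Suppose (b) fails for $e$. Then some $z\in K^O$ has $z_{o(e)}=1$ and is orthogonal to every $Z_i$ with $e\subseteq S_i$. Combining the equations (3) with coefficients $z_o$ eliminates those reducers. We obtain
$$\delta\varphi_e\ \in\ \sum_{i:\,e\not\subseteq S_i}\Theta_i\ +\ \sum_{e'\ne e}K\,\delta\varphi_{e'} .$$
If $e\not\subseteq S_i$, then $\nabla\ell\notin U_i$ for some argument $\ell$ of $e$. So some vector field orthogonal to $U_i$ moves $e$, and it kills the elements that span $\Theta_i$.

If $e'\ne e$, choose an input $x_a$ in $e$ but not in $e'$. Then $\partial_a$ moves $e$ and kills $\delta\varphi_{e'}$. We have contradicted Lemma 3.3, so (b) holds. $\square$

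## 4 Sums Without Grouping

### 4.1 Lower and Upper Bound

**Theorem 4.1.** *Consider an ungrouped problem, and let $q\ge\max(d,2)$. Let $C^*(q)$ be the least communication of a smooth algorithm with reducer size $q$. For a hypertranscendental score,*
$$M(q)\le C^*(q)\le(1+4/q)\,M(q).$$
*For a ridge score, the upper bound is the same and the lower bound is $M(dq)/d$.*

*Proof.* By Theorem 2.5(b), the sets $S_i$ form a mapping schema, and some $Z_i$ is nonzero. By (a), the schema has reducer size $q$ and $\sum_i|S_i|\le C$. For a ridge score, it has reducer size $dq$ and $\sum_i|S_i|\le dC$.

For the upper bound, take an optimal mapping schema, and merge sets of size at most $q/2$ until at most one is left. The number $p$ of sets then satisfies $p-1\le2M(q)/q$. Assign each match to one set containing it, and let each reducer emit the sum of its scores. Adding the $p$ sums along a tree costs at most $2(p-1)$. $\square$

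### 4.2 Hamming Distance, Triangles and Other Graphs

We can now insert the bounds on $M(q)$ from [2]. For hypertranscendental scores, smooth algorithms with any number of rounds satisfy the following.

- For Hamming distance 1 on $b$-bit strings, $r\ge b/\log_2q$.
- For triangles on $n$ nodes, $r=\Omega(n/\sqrt q)$.
- For a sample graph with $s$ nodes in the Alon class, $r=\Omega((n/\sqrt q)^{s-2})$. This class consists of the graphs whose nodes can be covered by disjoint edges and odd cycles.
- For paths of length two, $r=\Omega(n/q)$.

For ridge scores the same bounds hold to within constant factors, which proves the claim of Example 1.1.

### 4.3 Polynomial Scores

Transcendental functions are not essential. The lower bound survives for explicit polynomials of sufficiently high degree, although our proof does not say how high. Let $\psi_\Delta(t)=t(t+1)\cdots(t+\Delta-1)$.

**Theorem 4.2.** *Fix the matches of an ungrouped problem and a reducer size $q\ge\max(d,2)$. For all sufficiently large $\Delta$, every smooth algorithm for the score $\psi_\Delta(z_1+\dots+z_d)$ has communication at least $M(dq)/d$.*

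*Proof.* Suppose cheaper algorithms exist for infinitely many $\Delta$. After unused values and reducers are deleted, only finitely many wirings are possible. So infinitely many of these algorithms have the same wiring. Let $K^*$ be a nonprincipal ultraproduct of their fields $K$. For each match $e$ with argument $\ell_e$, let $y_{e,j}\in K^*$ be the element given by the sequence $\psi_\Delta^{(j)}(\ell_e)$.

Section 3 used only the following facts.

1. The field has characteristic zero and commuting derivations, and $\nabla x_a$ is the $a$th unit vector.
2. The gradient of an emitted value lies in the span of the gradients received.
3. The result is $\sum_ey_{e,0}$, and $\partial_ay_{e,j}=(\partial_a\ell_e)\,y_{e,j+1}$.
4. For each $e$, the elements $y_{e,0},y_{e,1},\dots$ are algebraically independent over $\mathbb Q$.

The first three hold in $K^*$ by Łoś's theorem. Hence the fourth fails for some $e$. Then $y=y_{e,0}$ satisfies an algebraic differential equation, so the field generated over $\mathbb Q$ by $y$ and its derivatives has finite transcendence degree. This field contains $(y'/y)'$, which therefore also satisfies an algebraic differential equation over $\mathbb Q$.

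By Łoś's theorem again, this one equation is satisfied by
$$(\psi_\Delta'/\psi_\Delta)'=-\sum_{j=0}^{\Delta-1}(t+j)^{-2}$$
for infinitely many $\Delta$. On $t>0$ these functions converge, with all derivatives, to $-(\log\Gamma)''$. The limit satisfies the equation too. It follows that $\Gamma$ and its derivatives generate a field of finite transcendence degree, contrary to Hölder's theorem. $\square$

## 5 Joins Followed by Grouping

With grouping, an algorithm must pay for moving partial sums as well as inputs. The spaces $Z_i$ let us count both. Throughout this section the problem is that of Example 2.2, the sets $S_i$ and spaces $Z_i$ come from Theorem 2.5, and $w_i=\dim Z_i$.

### 5.1 Counting the Matches

For an assignment $y$ to the attributes outside $V_0$, let $c_i(y)$ be the number of matches that extend $y$ and lie in $S_i$.

**Lemma 5.1.** $\displaystyle\sum_i\sum_y\min\big(w_i,c_i(y)\big)\ge n^{|V|}$.

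*Proof.* Fix $y$. Each group contains exactly one match that extends $y$. By Theorem 2.5(b), the unit vector of the group is a sum of vectors, one from each $Z_i$ whose set $S_i$ contains that match. Together these vectors span $K^O$.

Reducer $i$ supplies $c_i(y)$ of them, all in a space of dimension $w_i$. Hence $\sum_i\min(w_i,c_i(y))\ge n^{|V_0|}$. Now sum over $y$. $\square$

### 5.2 The Generalized Matrix Product

**Theorem 5.2.** *For a hypertranscendental score, every smooth algorithm for the generalized matrix product with reducer size $q$ has communication*
$$C\ge\frac{4n^3}{\sqrt q}-n^2 .$$

*Proof.* We follow the recipe of Section 2.4.

1. **All matches.** Suppose $S_i$ has $\alpha_{ij}$ entries from column $j$ of $A$ and $\beta_{ij}$ entries from row $j$ of $B$. Lemma 5.1 gives $n^3\le\sum_{i,j}\min(w_i,\alpha_{ij}\beta_{ij})$.

2. **One reducer.** We have
$$\min(w_i,\alpha_{ij}\beta_{ij})\le\sqrt{w_i\alpha_{ij}\beta_{ij}}\le\tfrac12\sqrt{w_i}\,(\alpha_{ij}+\beta_{ij}).$$
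The sum over $j$ is therefore at most $\frac12\sqrt{w_i}\,|S_i|$.

3. **Communication.** Since $|S_i|\le q$,
$$\tfrac12\sqrt{w_i}\,|S_i|\le\tfrac12\sqrt q\,\sqrt{w_i|S_i|}\le\tfrac14\sqrt q\,(|S_i|+w_i).$$
Theorem 2.5(a) now gives $n^3\le\frac14\sqrt q\,(C+n^2)$. $\square$

**Upper bound.** The two-phase algorithm of [2] works for any score. Suppose $\sqrt q$ is an even divisor of $n$ and $q\ge(2n)^{2/3}$. Each first-round reducer handles $\sqrt q$ rows, $\sqrt q$ columns and $\sqrt q/2$ values of $j$. Each second-round reducer adds $2n/\sqrt q\le q$ partial sums. The communication is $4n^3/\sqrt q$. Thus, for a hypertranscendental score, no smooth algorithm saves more than $n^2$, whatever its number of rounds.

### 5.3 General Multiway Joins

A *box* is a choice of real side lengths $1\le s_v\le n$ for $v\in V$. Its *volume* is $\prod_{v\in V}s_v$. Its *faces* are the products $\prod_{v\in V_j}s_v$ for $j=0,1,\dots,d$. The grouping attributes thus count as one more relation. Let $\mathrm{box}(q)$ be the largest volume of a box whose faces are all at most $q$. Its logarithm is the value of a linear program.

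**Theorem 5.3.** *Fix a query as in Example 2.2, with a hypertranscendental or ridge score. For $\max(d,2)\le q\le N$, the least value of $C+|O|$ over smooth algorithms with reducer size $q$ is*
$$\Theta\big(q\,n^{|V|}/\mathrm{box}(q)\big).$$
*The constants depend only on $d$ and $|V|$.*

*Proof.* **Lower bound.** First let the score be hypertranscendental. For each $i$ and $y$, choose $\min(w_i,c_i(y))$ assignments that extend $y$ and whose matches lie in $S_i$. Let $T_i$ be the set of all assignments chosen for $i$. By Lemma 5.1, $\sum_i|T_i|\ge n^{|V|}$.

We turn each nonempty $T_i$ into a box by the usual entropy argument (compare [9]). Order the attributes with those of $V_0$ last. For $t$ uniform in $T_i$, let $\log_2s_v$ be the entropy of $t_v$ given the earlier coordinates. By the chain rule the volume is $|T_i|$. For $j\ge1$, face $j$ is at most $|S_i|$, because conditioning cannot increase entropy. Face $0$ is at most $w_i$, because at most $w_i$ members of $T_i$ extend any one $y$.

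Put $m=\max(|S_i|,w_i)$. We claim that
$$|T_i|\le\frac{dm}{q}\,\mathrm{box}(q).\tag{4}$$
There are three cases.

- If $m>q$, then $m=w_i$. Shrinking the sides in $V_0$ by a total factor of at most $m/q$ makes every face at most $q$, and (4) follows.
- If $q/d\le m\le q$, all faces are at most $q$ already, so $|T_i|\le\mathrm{box}(q)$.
- If $m<q/d$, put $\gamma=q/(dm)$. Some relation has at least $N/d\ge q/d$ possible tuples, and its face is at most $m$. Hence $\gamma|T_i|\le n^{|V|}$. We can therefore enlarge the sides by a total factor $\gamma$ without exceeding $n$. The faces stay at most $q$, so $\gamma|T_i|\le\mathrm{box}(q)$.

Summing (4) and applying Theorem 2.5(a) gives $C+|O|\ge qn^{|V|}/(d\cdot\mathrm{box}(q))$.

For a ridge score, use the same argument with $\min(dq,N)$ in place of $q$, losing a further factor $d$ in (a). Then use $\mathrm{box}(dq)\le d^{|V|}\mathrm{box}(q)$, which follows on replacing each $s_v$ by $\max(1,s_v/d)$.

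**Upper bound.** We use the method of shares [3]. Take an optimal box and replace each side by $\max(1,\lfloor s_v/d\rfloor)$. Every face is now at most $q/d$, and the volume has dropped by at most a constant factor.

Tile $[n]^V$ with $O(n^{|V|}/\mathrm{box}(q))$ such boxes, one per reducer. Each reducer receives at most $q$ inputs and emits at most $q$ partial sums, one for each group it meets. Adding the partial sums along trees costs at most twice their number. The number of results is at most the number of partial sums. $\square$

## 6 Ordinary Matrix Multiplication in Two Rounds

For the score $\varphi(a,b)=ab$, fast matrix multiplication beats the bound of Theorem 5.2. Its natural implementation takes at least three rounds: one to form linear combinations of the inputs, one to multiply them, and one to combine the products.

One might therefore expect the two-phase algorithm to be optimal for two rounds. Over a field, the bound of Theorem 5.2 does hold if the first round computes polynomials and the second only forms linear combinations. Comparing the coefficients of $a_{hj}b_{jk}$ then gives property (b) directly. But the second round can also multiply, and that changes the exponent. We make no attempt to optimize the constants.

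**Theorem 6.1.** *Let $\varepsilon=10^{-7}$. For all sufficiently large $n$ and $n^{2-\varepsilon}\le q\le n^2$, two $n\times n$ matrices over any commutative ring can be multiplied in two rounds with reducer size $q$ and communication*
$$O\big(n^2\,(n/\sqrt q)^{1-\varepsilon}\big).$$
*Sizes are counted in ring elements, and the mappers only copy values.*

### 6.1 Splitting a Matrix Product

We describe the product of an $H\times J$ matrix $A$ and a $J\times L$ matrix $B$ by the trilinear form $\langle H,J,L\rangle=\sum a_{hj}b_{jl}z_{hl}$. The results are the coefficients of the $z$-variables. Kronecker products of such forms multiply the three dimensions.

Let $m=2^{12}$, let $s$ be a positive multiple of 4, and put $\nu=9ms$. Define
$$H=m^{\nu-s},\quad J=\binom\nu s2^{\nu-s},\quad L=(m-1)^s,\quad\alpha=(100m)^{s/4},\quad\beta=(50m)^s .$$
Since $(100m)^{1/4}\cdot50m<5.2\cdot10^6<(m-1)^2/3$, we have
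$$\alpha\beta\le3^{-s}L^2.\tag{5}$$

**Lemma 6.2.** *Over the integers, $\langle H,J,L\rangle=G+D$, where:*

1. *$G$ is a sum of at most $2HJ$ products of three linear forms: one in at most $\alpha$ entries of $A$, one in at most $\beta$ entries of $B$, and one in the $z$-variables.*
2. *$D$ depends on $A$ only through at most $2^{-s/2}HJ$ linear forms.*

*Proof.* Take $A$-variables $a_*$ and $a_{ij}$, for $i\in\{1,2\}$ and $j\in[m]$. Take $B$-variables $x_1,x_2,u_1,\dots,u_{m-1}$ and $z$-variables $y_1,\dots,y_m,v_1,\dots,v_{m-1}$. Call $a_*$, the $u_j$ and the $v_j$ *special*. Put $u_m=0$ and $v_m=-\sum_{j<m}v_j$. A case of Schönhage's identity, which can be checked by expansion, is
$$\sum_{j=1}^m(a_{1j}+a_*)(x_1+u_j)(y_j+v_j)+\sum_{j=1}^m(a_{2j}+a_*)(x_2-u_j)\,y_j-a_*(x_1+x_2)\sum_{j=1}^my_j$$
$$=\ \sum_{i,j}a_{ij}x_iy_j+a_*\sum_{j<m}u_jv_j+\mathrm{Err}.$$
Each monomial of $\mathrm{Err}$ has a non-special $A$-variable and at least one special variable.

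Take the $\nu$th Kronecker power, whose variables are strings of length $\nu$. Set to zero every variable that does not have exactly $s$ special letters.

On the right side, a position that is special in the $A$-string of a monomial is special in its other two strings. These have no further special positions, so $\mathrm{Err}$ does not contribute. What remains is one copy of $\langle H,2^{\nu-s},L\rangle$ for each set of $s$ special positions. Identifying the corresponding $z$-variables of these copies gives $\langle H,J,L\rangle$.

On the left side, the products are indexed by strings over $\{*\}\cup(\{1,2\}\times[m])$. Consider a product whose index has $t$ stars. If $t>s$, its $A$-form is zero. Otherwise its $A$-form has at most $\binom\nu{s-t}$ variables, and its $B$-form has at most $2^t\binom\nu s\le(18\mathrm em)^s\le\beta$ variables.

There are $n_t=\binom\nu t(2m)^{\nu-t}$ products with $t$ stars. We have $n_s=HJ$, and for $1\le t\le s$,
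$$\frac{n_{t-1}}{n_t}=\frac{2mt}{\nu-t+1}\le\frac14 .$$
Let $G$ consist of the products with $3s/4\le t\le s$. There are at most $2HJ$ of them, and their $A$-forms have at most $\binom\nu{s/4}\le(36\mathrm em)^{s/4}\le\alpha$ variables. Let $D$ consist of the products with $t<3s/4$. There are at most $4^{-s/4}HJ$ of those. $\square$

### 6.2 The Algorithm

The products in $G$ need few entries, so first-round reducers can compute them from copied inputs. The part $D$ needs a summary of $A$, but that summary is too large to send to every second-round reducer. We shrink it by applying the splitting to several Kronecker factors, and use a different assignment of inputs for each factor.

*Proof of Theorem 6.1.* **Parameters.** Put $\kappa=n/\sqrt q$, $\lambda=108m$ and $b=16\lambda+4$. Each of $H,J,L,\alpha,\beta$ is at most $\Lambda=m^\nu=2^{\lambda s}$.

Let $s$ be the largest positive multiple of 4 with $\Lambda^2\le\kappa$. If there is none, then $\kappa$ is bounded by a constant and the two-phase algorithm suffices. Otherwise $\Lambda^2\le\kappa<\Lambda^4$. Since $\kappa\le n^{\varepsilon/2}$ and $\varepsilon(b+2)<1$, we also have $\Lambda^{b+2}\le n^{1/4}$.

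Let $T=\langle H,J,L\rangle$ and $T'=\langle n_1,n_2,n_3\rangle$, where $n_1=\lceil n/H^b\rceil$, $n_2=\lceil n/J^b\rceil$ and $n_3=\lceil n/L^b\rceil$. After padding with zeros to dimensions at most $2n$, the product to be computed is
$$T^{\otimes b}\otimes T'=\sum_{t=1}^bD^{\otimes(t-1)}\otimes G\otimes T^{\otimes(b-t)}\otimes T'\ +\ D^{\otimes b}\otimes T'.\tag{6}$$
Each matrix entry has an index in each of the first $b$ factors, and a *position* in $T'$.

**First round: the terms containing $G$.** Define
$$h_0=\sqrt{\frac{q\beta}{2\alpha}},\qquad j_0=\sqrt{\frac q{2\alpha\beta}},\qquad l_0=\sqrt{\frac{q\alpha}{2\beta}} .$$
Then $\alpha h_0j_0=\beta j_0l_0=h_0l_0=q/2$, and all three numbers lie between $\Lambda^b$ and $n/\Lambda$. Round them down to multiples $h=h'H^{b-1}$, $j=j'J^{b-1}$ and $l=l'L^{b-1}$, losing at most a factor 2 in each. Tile $T'$ with boxes of sides $h',j',l'$. These sides are at most $n_1,n_2,n_3$ respectively, so there are $O(n_1n_2n_3/(h'j'l'))$ tiles.

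Create one reducer for each $t\in[b]$, each product $g$ of $G$, and each tile. It receives the entries of $A$ and $B$ whose position belongs to the tile and whose index in factor $t$ occurs in $g$. That is at most $\alpha hj+\beta jl\le q$ entries.

The reducer applies the $A$-form and $B$-form of $g$ in factor $t$. It then evaluates the remaining factors of the $t$th term of (6) on its tile, and emits the at most $hl\le q$ coefficients. Each emitted value belongs to one result position of $T'$. The contribution of the $t$th term to the results at a position is a linear function of the values belonging to that position, given by the $z$-forms of $G$.

By (5), the number of these reducers is
$$O\Big(HJ\cdot\frac{n^3}{HJL\cdot hjl}\Big)=O\Big(\kappa^3\,\frac{\sqrt{\alpha\beta}}L\Big)=O(3^{-s/2}\kappa^3).$$
In total they receive and emit $O(C_1)$ values, where $C_1=3^{-s/2}\kappa n^2$. Note that $C_1\ge n^2$.

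**First round: the summary.** By Lemma 6.2, the last term of (6) depends on $A$ only through at most
$$(2^{-s/2}HJ)^b\,n_1n_2\le\frac{4n^2}{2^{2s}\Lambda^8}\le\frac q2$$
linear forms. We call their values the *summary*. Each form involves only the $(HJ)^b\le q$ entries of $A$ at one position. One reducer per position computes the summary, with total communication $O(n^2)$. The entries of $B$ are also passed on to the second round, at cost $O(n^2)$.

**Second round.** Each reducer is responsible for a set of columns of $T'$. It receives the whole summary. For each of its columns, it also receives the entries of $B$ and the emitted values whose positions lie in that column. From the summary and the entries of $B$, it evaluates the last term of (6) for its columns. From the emitted values it obtains the other $b$ terms. It thus produces all results in its columns.

Apart from the summary, every column requires the same number $w$ of values (counting padded entries), and $n_3w=O(C_1)$. Hence $w=O(\kappa nL^b)$, which is at most $q/4$ for large $n$. Give each reducer $\lfloor q/(2w)\rfloor$ columns. Then each receives at most $q$ values, and there are $O(C_1/q)$ reducers.

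The total communication is $O(C_1)$. Finally, $\kappa<2^{4\lambda s}$ gives $3^{-s/2}\le\kappa^{-1/(8\lambda)}\le\kappa^{-\varepsilon}$. $\square$

## 7 Summary

For exact real computation with hypertranscendental scores, mapping schemas govern smooth algorithms with any number of rounds. A single sum over a join costs essentially as much as listing the join. With grouping, tiling the join and adding partial sums is optimal to within a constant factor, and for the generalized matrix product its leading constant is optimal too. For the ordinary matrix product and very large reducers, two rounds already suffice to do polynomially better.

### 7.1 Open Problems

The main question left by our lower bounds is which simpler scores obey them. We do not know whether summing $\exp(x_{uv}x_{vw}x_{uw})$ over triangles needs replication rate $\Omega(n/\sqrt q)$. Nor do we know what degree suffices in Theorem 4.2, or whether Theorem 4.1 has an analogue for random scores on finite words.

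The two-round tradeoff for ordinary matrix multiplication also remains open. Theorem 6.1 shows that it is not $\Theta(n/\sqrt q)$ throughout, but both the saving and the range of $q$ are very small. A natural first case is $q=n$.
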